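# A min-max theorem for stable sets in weighted graphs without $w$-bad $K_4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a graph and let $w:V\to\mathbb Z_+$. Call a subdivision of $K_4$ in $G$ *$w$-bad* if all its vertices have positive weight and it has a set $X$ of trivalent vertices, each of weight at least 2, such that for each of its six paths, the length minus the number of ends in $X$ is positive and odd. We prove that if $G$ has no $w$-bad $K_4$, then the maximum weight of a stable set equals the minimum cost of covering each vertex $v$ at least $w(v)$ times by vertices, edges, and odd circuits. Vertices and edges cost 1, and a circuit of length $2k+1$ costs $k$. The condition is necessary if the equality is to hold also for all subgraphs and all smaller weight functions. If cliques may be used at cost 1, the unsubdivided $K_4$ need not be excluded.

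This is a common generalization of Schrijver's theorem (2002) that bad-$K_4$-free graphs are strongly t-perfect and of the theorem of Sewell and Trotter (1993) on graphs without totally odd $K_4$. Schrijver asked whether a certain statement unifying the two is true. We show that it fails as posed, and holds if weights may be lowered.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph. We write $VH$ and $EH$ for the vertex set and edge set of a graph $H$, and $\chi^U$ for the incidence vector of a set $U$, and we put $x(U):=\sum_{v\in U}x_v$. Incidence vectors of stable sets satisfy

$$
(1)\qquad
\begin{array}{ll}
0\le x_v\le 1 & (v\in V),\\
x_u+x_v\le 1 & (uv\in E),\\
x(VC)\le\lfloor\tfrac12|VC|\rfloor & (C\text{ an odd circuit}).
\end{array}
$$

If these inequalities describe the stable set polytope, $G$ is *t-perfect*.

For $w:V\to\mathbb Z_+$, let $\alpha_w(G)$ be the largest weight of a stable set. A *$w$-cover* is a family of vertices, edges, and odd circuits, possibly with repetitions, in which each vertex $v$ lies in at least $w(v)$ members. The *cost* of a member is the corresponding upper bound in (1), and $\tilde\rho_w(G)$ is the least total cost of a $w$-cover. If all cliques are admitted as members, at cost 1, we denote the least cost by $\hat\rho_w(G)$. So

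$$\alpha_w(G)\le\hat\rho_w(G)\le\tilde\rho_w(G).$$

The graph is *strongly t-perfect* if $\alpha_w(G)=\tilde\rho_w(G)$ for all $w$, that is, if (1) is totally dual integral. Adding the clique inequalities to (1) gives in the same way the notions *h-perfect* and *strongly h-perfect*.

A subdivision of $K_4$ has four trivalent vertices, its *corners*, joined by six paths, its *branches*. It is *odd* if the four circuits corresponding to triangles are odd, and *totally odd* if all branches have odd length. An odd subdivision is *bad*, except when its even branches correspond to a 4-circuit of $K_4$ and the other two branches have length 1. Containment always means containment as a subgraph, not necessarily induced.

Gerards [6] proved that graphs without odd $K_4$ are strongly t-perfect. Barahona and Mahjoub [1] showed that the bad subdivisions are exactly those that are not t-perfect, and Gerards and Shepherd [7] showed that excluding them ensures t-perfection. Schrijver [10] strengthened the theorems of [6] and [7] to:

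(2) if $G$ contains no bad $K_4$, then $\alpha_w(G)=\tilde\rho_w(G)$ for every $w:V\to\mathbb Z_+$.

Later results on strong t-perfection, such as those of Bruhn and Stein [2] for claw-free graphs and of Cao and Wang [3] for fork-free graphs, concern classes defined by induced subgraphs.

For the all-one weight function $\mathbf 1$, fewer subdivisions need to be excluded. Sewell and Trotter [11], answering a question of Chvátal [4], proved:

(3) if $G$ contains no totally odd $K_4$, then $\alpha_{\mathbf 1}(G)=\tilde\rho_{\mathbf 1}(G)$.

A simpler proof was given by Fiorini and Joret [5]. Schrijver [10] noted that his method does not yield (3). He asked whether the following statement, which would imply both (2) and (3), is true:

(4) if $\alpha_w(G)<\tilde\rho_w(G)$, then $G$ contains a subdivision $H$ of $K_4$ with $\alpha_{w'}(H)<\tilde\rho_{w'}(H)$ for $w'=w|VH$.

In this paper we determine, for each $w$, which subdivisions have to be excluded. A *marking* of a subdivision $H$ of $K_4$ is a set $X$ of corners such that

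(5) $|EP|-|X\cap VP|$ is positive and odd for each branch $P$.

We call a subdivision $H$ in $G$ a *$w$-bad $K_4$* if it has a marking $X$ with $w\ge\chi^{VH}+\chi^X$. We call $H$ *proper* if it is not $K_4$ itself. Our main result (Theorem 1) is:

(6) if $G$ contains no $w$-bad $K_4$, then $\alpha_w(G)=\tilde\rho_w(G)$; if $G$ contains no proper $w$-bad $K_4$, then $\alpha_w(G)=\hat\rho_w(G)$.

A subdivision has a marking if and only if it is bad (Lemma 1), so (6) contains (2). The $\mathbf 1$-bad subdivisions are the totally odd ones, so (6) contains (3) as well.

The gain over (2) is that $G$ may contain bad subdivisions, provided that $w$ is too small on them. As a small example, take the wheel with seven spokes and subdivide each spoke once. This graph contains a bad $K_4$, but every marking contains the hub. So (6) applies whenever the hub has weight 1, whatever the other weights are.

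The hypotheses in (6) characterize the pairs $(G,w)$ for which the respective equality holds for all subgraphs and all weight functions below $w$ (Corollary 1a). Statement (4) turns out to be false, but it becomes true when $w'=w|VH$ is replaced by $w'\le w|VH$ (Corollary 1b). In Section 4 we extend the first part of (6) to $b$-stable sets.

Our proof uses (2) once, and does not use (3). Its main step shows that a minimal counterexample has no vertex of weight 1 and degree at least 3. Like Sewell and Trotter, we find the subdivision in a union of three odd circuits, and our way of bounding the degree adapts an argument of Fiorini and Joret. We control the intersections of the three circuits by comparing them with three maximum-weight stable sets, which works for arbitrary weights on the other vertices.

## 2. Marked subdivisions of $K_4$

We first relate markings to bad subdivisions, and then show that each marking gives an obstruction.

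**Lemma 1.** *A subdivision $H$ of $K_4$ has a marking if and only if it is bad.*

**Proof.** Let $X$ be a marking. By (5), a branch is even precisely when it has exactly one end in $X$. So each triangle has an even number of even branches, and $H$ is odd. If the even branches correspond to a 4-circuit, then $X$ consists of the two ends of one of the other branches. That branch has length at least 3, by (5). Hence $H$ is bad.

Conversely, let $H$ be bad. Each triangle has an even number of even branches, so the even branches form a (possibly empty) cut of $K_4$. Thus there is a set $X$ of at most two corners such that the even branches are those with exactly one end in $X$. If $|X|\le1$, then (5) holds. If $|X|=2$, one of the two odd branches has length at least 3, as $H$ is bad. Its two ends form a marking. ∎

That a bad $K_4$ is not t-perfect is due to Barahona and Mahjoub [1]. We need a specific weight function witnessing this, and include a proof.

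**Lemma 2.** *Let $X$ be a marking of a subdivision $H$ of $K_4$, and let $w:=\chi^{VH}+\chi^X$. Then system (1) for $H$ has a solution $x$ with $w^{\mathsf T}x>\alpha_w(H)$. In particular, $\alpha_w(H)<\tilde\rho_w(H)$.*

**Proof.** Let $T$ be the set of corners. For $x\in\mathbb R^{VH}$ and a branch $P$, put $\sigma_P(x):=\sum_{uv\in EP}(1-x_u-x_v)$. Since $|EH|=|VH|+2$, we have $\sum_P\sigma_P(x)=|VH|+2-2x(VH)-x(T)$. Therefore

$$
(7)\qquad w(VH)-2w^{\mathsf T}x=\sum_P\sigma_P(x)-2+x(T\setminus X)+\sum_{v\in X}(1-x_v).
$$

First let $x=\chi^S$ for a stable set $S$, and put $Z:=(S\cap T)\triangle X$. The last two terms of (7) add up to $|Z|$. Each $\sigma_P(x)$ is a nonnegative integer, and by (5) it has the parity of $1+|Z\cap VP|$. So $\sigma_P(x)\ge1$ for at least $6-|Z|(4-|Z|)$ branches. Hence (7) is at least $(|Z|-1)(|Z|-2)+2\ge2$. This shows that $\alpha_w(H)\le\frac12w(VH)-1$.

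Next, by (5), we can delete one edge from each branch so that the remaining path at each end $t$ of the branch is odd if and only if $t\in X$. Four trees remain, each containing one corner. Put $x_t:=\frac23$ for $t\in X$ and $x_t:=\frac13$ for $t\in T\setminus X$, and extend $x$ so that $x_u+x_v=1$ on all edges of these trees. Both ends of each deleted edge get the value $\frac13$. So $\sigma_P(x)=\frac13$ for every branch $P$.

Each circuit $C$ consists of at least three branches, whence $|VC|-2x(VC)\ge1$. So $x$ satisfies (1). By (7), $w^{\mathsf T}x=\frac12w(VH)-\frac23$. ∎

## 3. The min-max theorem

We regard the members of a cover as subgraphs: a clique has all edges between its vertices, while a circuit has only its own edges. So the cost of a member is its stability number.

A $w$-cover is *exact* if each vertex $v$ lies in precisely $w(v)$ members. Any cover can be made exact without increasing its cost. Indeed, if $v$ is covered too often, we can remove $v$ from a clique (discarding the clique if it becomes empty), or replace a circuit $C$ through $v$ by the edges of the perfect matching of $C-v$.

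**Theorem 1.** *Let $G=(V,E)$ be a graph and let $w:V\to\mathbb Z_+$.*

(i) *If $G$ contains no $w$-bad $K_4$, then $\alpha_w(G)=\tilde\rho_w(G)$.*

(ii) *If $G$ contains no proper $w$-bad $K_4$, then $\alpha_w(G)=\hat\rho_w(G)$.*

**Proof.** Part (i) follows from (ii). After deleting the vertices of weight 0, a graph as in (i) has no clique of size 4, and a triangle costs 1 both as a clique and as a circuit.

We prove (ii). For the rest of this proof, covers may contain cliques. Let $(G,w)$ be a counterexample with $|V|+|E|+w(V)$ minimum, and put $\alpha:=\alpha_w(G)$. The hypothesis is preserved under taking subgraphs and lowering weights. So the conclusion holds for every other pair obtained from $(G,w)$ in this way. In particular, $w(v)\ge1$ for all $v$. We write $N(v)$ for the set of neighbours of $v$.

**Claim 1.** *For no vertex $v$ is $N(v)\cup\{v\}$ a clique. For each nonempty clique $Q$, the graph $G-Q$ is connected.*

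*Proof.* Let $Q$ be a nonempty clique. Then

(8) some stable set of weight $\alpha$ is disjoint from $Q$.

Otherwise $\alpha_{w-\chi^Q}(G)\le\alpha-1$. So there is a $(w-\chi^Q)$-cover of cost at most $\alpha-1$, and adding $Q$ gives a $w$-cover of cost at most $\alpha$, a contradiction.

A stable set disjoint from $N(v)\cup\{v\}$ can be extended by $v$. So (8) gives the first assertion.

Suppose that $V\setminus Q$ is partitioned into nonempty sets $V_1,V_2$ with no edge between them. For $i=1,2$ and $v\in Q$, put

$$g_i:=\alpha_w(G[V_i]),\qquad d_i(v):=g_i-\alpha_w(G[V_i\setminus N(v)])\ge0.$$

By (8), $\alpha=g_1+g_2$. Considering stable sets containing $v$, we obtain $w(v)\le d_1(v)+d_2(v)$. So we can write $w(v)=w_1(v)+w_2(v)$ with integers $0\le w_i(v)\le d_i(v)$. Let $w_i$ agree with $w$ on $V_i$. Then $\alpha_{w_i}(G[V_i\cup Q])=g_i$. By minimality, $G[V_i\cup Q]$ has a $w_i$-cover of cost $g_i$. Together these two covers form a $w$-cover of cost $\alpha$, a contradiction. *End of proof of Claim 1.*

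For each edge $e$ we have $\alpha_w(G-e)=\hat\rho_w(G-e)\ge\hat\rho_w(G)>\alpha$. So we can fix a set $S_e\subseteq V$ that spans $e$ and no other edge, with $w(S_e)\ge\alpha+1$.

For each vertex $v$, minimality gives an exact $(w-\chi^v)$-cover $\mathcal F_v$ of cost at most $\alpha$. For every $S\subseteq V$ we then have

$$\sum_{K\in\mathcal F_v}|VK\cap S|=w(S)-|S\cap\{v\}|.$$

This has two consequences:

(9) if $v\notin S_e$, then some $K\in\mathcal F_v$ satisfies $|VK\cap S_e|>\operatorname{cost}(K)$, and this $K$ contains the edge $e$;

(10) if $S$ is a stable set of weight $\alpha$, then the nonnegative integers $\operatorname{cost}(K)-|VK\cap S|$, for $K\in\mathcal F_v$, add up to at most $|S\cap\{v\}|$.

A stable set $S$ is disjoint from exactly $1+2(\operatorname{cost}(C)-|VC\cap S|)$ edges of an odd circuit $C$. So (10) gives:

(11) let $S$ be a stable set of weight $\alpha$ and let $C$ be an odd circuit in $\mathcal F_v$. Then $S$ is disjoint from one or three edges of $C$, and from exactly one if $v\notin S$.

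**Claim 2.** *Each vertex of degree at least 3 has weight at least 2.*

*Proof.* Suppose that $u$ has degree at least 3 and $w(u)=1$. We first show:

(12) $u$ has exactly three neighbours $u_1,u_2,u_3$, and whenever $\{i,j,k\}=\{1,2,3\}$, the family $\mathcal F_{u_k}$ contains an odd circuit $C_k$ traversing $uu_i$ and $uu_j$.

Let $c\in N(u)$. Exactly one member $K_c$ of $\mathcal F_c$ contains $u$. For each other neighbour $a$ of $u$ we have $c\notin S_{ua}$, so by (9), $K_c$ contains the edge $ua$.

If $u$ has degree at least 4, it follows that every $K_c$ is a clique. Then any two neighbours of $u$ are adjacent, contradicting Claim 1. So $u$ has degree 3. If $K_c$ is a clique, then by Claim 1 it is a triangle, and hence an odd circuit. This proves (12).

Throughout the rest of the proof of the claim, $\{i,j,k\}=\{1,2,3\}$. Put $T_i:=S_{uu_i}\setminus\{u\}$. As $w(u)=1$, this is a stable set of weight $\alpha$. It contains $u_i$ and none of $u,u_j,u_k$. Define

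$$
(13)\qquad A_i:=T_i\setminus(T_j\cup T_k),\qquad B_i:=(T_j\cap T_k)\setminus T_i .
$$

These six sets are stable and pairwise disjoint, none contains $u$, and $u_i\in A_i$. We have:

(14) the path $C_k-u$ consists of two paths $P_{ij}$, $P_{ji}$ and an edge $f_k$ joining their last vertices. Here $P_{ij}$ starts at $u_i$, alternates between $A_i$ and $B_i$, and ends in $A_i$; likewise for $P_{ji}$, with $i$ and $j$ interchanged. (These paths may have length 0.)

To see this, let $v_0,\dots,v_{2m-1}$ be the vertices of $C_k-u$ in order, with $v_0=u_i$ and $v_{2m-1}=u_j$. Since $u_k\notin T_i$, (11) shows that $uu_j$ is the only edge of $C_k$ disjoint from $T_i$. So $v_r\in T_i$ if and only if $r$ is even. Symmetrically, $v_r\in T_j$ if and only if $r$ is odd.

The set $T_k$ is disjoint from $uu_i$ and $uu_j$. By (11), it is disjoint from exactly one further edge $f_k=v_pv_{p+1}$ of $C_k$. Starting from $v_0\notin T_k$, we find that for $r\le p$, $v_r\in T_k$ if and only if $r$ is odd. In particular, $p$ is even. Starting from $v_{2m-1}\notin T_k$, we find that for $r>p$, $v_r\in T_k$ if and only if $r$ is even. So $P_{ij}:=v_0\dots v_p$ and $P_{ji}:=v_{2m-1}\dots v_{p+1}$ satisfy (14).

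We now construct a subdivision of $K_4$. For each $i$, name the other two indices so that $j<k$, and let $z_i$ be the last vertex of $P_{ik}$ that lies on $P_{ij}$. Consider the following three paths starting at $z_i$, which we call its *legs*:

- the part of $P_{ij}$ back to $u_i$;
- the part of $P_{ij}$ onward to its last vertex;
- the part of $P_{ik}$ onward to its last vertex.

The legs may have length 0. They lie in $A_i\cup B_i$, and any two have only $z_i$ in common. The sets $A_i\cup B_i$ are pairwise disjoint. So the nine legs, together with $uu_1,uu_2,uu_3,f_1,f_2,f_3$, form a subdivision $H$ of $K_4$ with corners $u,z_1,z_2,z_3$. It is proper, since $N(u)\cup\{u\}$ is not a clique.

The legs of $z_i$ end in $A_i$. Hence they are all even if $z_i\in A_i$, and all odd if $z_i\in B_i$. Each branch of $H$ consists of one edge and of one leg for each of its ends other than $u$. It follows that

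(15) $X:=\{z_i\mid z_i\in B_i\}$ is a marking of $H$.

As $H$ is not $w$-bad, there is an $i$ such that $z:=z_i$ belongs to $B_i$ and $w(z)=1$. Fix this $i$, with $j<k$ as before.

The vertex $z$ is internal to both $P_{ij}$ and $P_{ik}$. Its three neighbours in $H$ belong to $A_i$, and so are pairwise nonadjacent. Only one member of $\mathcal F_u$ contains $z$. Whether it is a clique or a circuit, it contains at most two of the three edges of $H$ at $z$. So one of these edges, say $e$, belongs to no member of $\mathcal F_u$.

By (9), $u\in S_e$. Since $e$ is not incident with $u$, it follows that $u_1,u_2,u_3\notin S_e$. We show:

(16) $e$ joins $z$ to its successor on $P_{ij}$.

Apply (9) with $v=u_k$. The resulting member of $\mathcal F_{u_k}$ contains $z$. As $w(z)=1$ and $z\in VC_k$, this member is $C_k$. So $e$ is an edge of $P_{ij}$, and

$$\sum_{g\in EC_k}|g\cap S_e|=2|VC_k\cap S_e|\ge|EC_k|+1 .$$

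The edge $e$ contributes 2 to this sum, and every other edge at most 1. Hence every other edge of $C_k$ has exactly one end in $S_e$.

Now walk from $u$ to $u_i$ and then along $P_{ij}$, up to the first end of $e$. The vertices visited are alternately inside and outside $S_e$, starting with $u\in S_e$. So those in $A_i$ are outside $S_e$. The first end of $e$ belongs to $S_e$, hence to $B_i$, and so it is $z$. This proves (16).

The same argument, applied to $\mathcal F_{u_j}$ and $C_j$, shows that $e$ joins $z$ to its successor on $P_{ik}$. So this successor lies on $P_{ij}$, contradicting the choice of $z_i$. *End of proof of Claim 2.*

By Claim 2 and Lemma 1, each bad $K_4$ in $G$ is $w$-bad. So

(17) $G$ contains no proper bad $K_4$.

On the other hand, $\alpha<\hat\rho_w(G)\le\tilde\rho_w(G)$, so by Schrijver's theorem (2), $G$ contains a bad $K_4$. Hence $G$ has an inclusionwise maximal clique $Q$ with $|Q|\ge4$. We show:

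(18) let three paths run from a vertex $z\notin Q$ to distinct vertices $a,b,c\in Q$. If they are disjoint except for $z$ and meet $Q$ only in their last vertices, then all three have length 1.

If two of the paths have different parity, their union is an odd path of length at least 3 with only its ends in $Q$. With two more vertices of $Q$ it gives a proper totally odd $K_4$, contradicting (17). So the three paths have equal parity. With the triangle $abc$ they form a subdivision of $K_4$, which has the marking $\emptyset$ if the paths are odd and the marking $\{z\}$ if they are even. By Lemma 1 and (17), this subdivision is not proper. This proves (18).

By Claim 1, $G-Q$ is connected and each vertex of $Q$ has a neighbour outside $Q$. Attach three vertices $a,b,c\in Q$ as leaves to a spanning tree of $G-Q$. The resulting tree contains paths as in (18). So some $z\notin Q$ is adjacent to $a$, $b$, and $c$.

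For any $d\in Q\setminus\{a,b\}$ there is a path from $z$ to $d$ that meets $Q$ only in $d$. Applying (18) to this path and the edges $za$, $zb$, we see that $z$ is adjacent to $d$. So $Q\cup\{z\}$ is a clique, contradicting the maximality of $Q$. ∎

Together with Lemma 2, the theorem gives a characterization.

**Corollary 1a.** *For a graph $G=(V,E)$ and $w:V\to\mathbb Z_+$, the following are equivalent, where $H$ ranges over all subgraphs of $G$ and $w'$ over all functions $VH\to\mathbb Z_+$ with $w'\le w|VH$:*

(i) *$G$ contains no $w$-bad $K_4$;*

(ii) *the maximum of $w'^{\mathsf T}x$ over system (1) for $H$ always equals $\alpha_{w'}(H)$;*

(iii) *$\tilde\rho_{w'}(H)$ always equals $\alpha_{w'}(H)$.*

*The equivalence remains true if we exclude only proper subdivisions in* (i), *add the clique inequalities in* (ii), *and replace $\tilde\rho$ by $\hat\rho$ in* (iii).

**Proof.** Condition (i) passes from $(G,w)$ to $(H,w')$, so Theorem 1 gives (i)⇒(iii). Weak duality gives (iii)⇒(ii), and Lemma 2 gives (ii)⇒(i). For the second version, note that a proper subdivision of $K_4$ has no clique of size 4, so its clique inequalities already occur in (1). ∎

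**Corollary 1b.** *If $\alpha_w(G)<\tilde\rho_w(G)$, then there are a subdivision $H$ of $K_4$ in $G$ and a function $w':VH\to\{1,2\}$ with $w'\le w|VH$ such that $\alpha_{w'}(H)<\tilde\rho_{w'}(H)$.*

**Proof.** Combine Theorem 1(i) with Lemma 2. ∎

Lowering the weights cannot be avoided; that is, (4) is false. Let $G$ be the wheel with rim $v_1v_2v_3v_4v_5$ and hub $h$. Give $h$ weight 2 and the other vertices weight 1. Then $\alpha_w(G)=2$. The total weight is 7, and a member of cost $k$ covers at most $3k$ vertices. So $\tilde\rho_w(G)\ge3$.

Any subdivision $H$ of $K_4$ in $G$ has at least three corners on the rim, and each of them uses its spoke. So $H$ consists of the rim and three spokes. Up to symmetry there are two cases.

- The spokes end in $v_1,v_2,v_3$. Then $\{h,v_4\}$ is stable in $H$ and has weight 3. The triangle $hv_1v_2$ and the edges $hv_3$, $v_4v_5$ form a $w$-cover of cost 3.
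- The spokes end in $v_1,v_2,v_4$. Then $\{h,v_3,v_5\}$ is stable in $H$ and has weight 4. The triangle $hv_1v_2$, the edge $hv_4$, and the vertices $v_3$, $v_5$ form a $w$-cover of cost 4.

So $\alpha_w(H)=\tilde\rho_w(H)$ for every such $H$.

Letting $w$ vary in the second version of Corollary 1a, and using Lemma 1, we obtain an extension of (2) to graphs that may contain $K_4$ itself.

**Corollary 1c.** *A graph contains no proper bad $K_4$ if and only if all its subgraphs are h-perfect, and if and only if all its subgraphs are strongly h-perfect.* ∎

There is also a consequence for the stable set polytope of an arbitrary graph.

**Corollary 1d.** *Let $a\in\mathbb Z_+^V$, and let $a^{\mathsf T}x\le\beta$ define a facet of the stable set polytope of $G$. If it is not a positive multiple of a clique or odd circuit inequality, then $a\ge\chi^{VH}+\chi^X$ for some proper subdivision $H$ of $K_4$ in $G$ and some marking $X$ of $H$.*

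**Proof.** Otherwise $\beta=\alpha_a(G)=\hat\rho_a(G)$ by Theorem 1(ii). Then the inequality is a sum of clique, odd circuit, and nonnegativity inequalities, not all of the last kind. The polytope is full-dimensional and the inequality defines a facet, so it is a positive multiple of each summand, a contradiction. ∎

## 4. $b$-stable sets

Let $b:V\cup E\to\mathbb Z_+$. A *$b$-stable set* is a vector $x\in\mathbb Z^V$ satisfying

$$
(19)\qquad 0\le x_v\le b_v\quad(v\in V),\qquad x_u+x_v\le b_{uv}\quad(uv\in E).
$$

The *$b$-cost* of a vertex $v$, an edge $e$, and an odd circuit $C$ is $b_v$, $b_e$, and $\lfloor\frac12b(EC)\rfloor$, respectively. In this section, covers again consist only of vertices, edges, and odd circuits.

For graphs without bad $K_4$, the following theorem is due to Gijswijt and Schrijver [8]. For $w=\mathbf 1$ it extends (3) to $b$-stable sets.

**Theorem 2.** *Let $w:V\to\mathbb Z_+$, and suppose that $G=(V,E)$ contains no $w$-bad $K_4$. Then for each $b:V\cup E\to\mathbb Z_+$, the maximum of $w^{\mathsf T}x$ over all $b$-stable sets $x$ equals the minimum $b$-cost of a $w$-cover.*

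We derive this from Theorem 1 by rounding a half-integer optimum, in the spirit of Nemhauser and Trotter [9]. We need one lemma. Let $\delta(v)$ denote the set of edges incident with $v$.

**Lemma 3.** *Suppose that $\alpha_w(G)=\tilde\rho_w(G)$, and that some $y\in\mathbb R_+^E$ satisfies $y(\delta(v))=w(v)$ for all $v$. Then there is an exact $w$-cover of cost $\alpha_w(G)$ consisting only of edges and odd circuits.*

**Proof.** Among the exact $w$-covers of cost $\alpha_w(G)$, choose $\mathcal F$ with the fewest single vertices as members. Suppose that a vertex $s$ is a member. Let $S$ be a stable set of maximum weight. Then $|VK\cap S|=\operatorname{cost}(K)$ for each $K\in\mathcal F$.

Let $O$ be the set of vertices $p$ for which there is a sequence
$$s=p_0,r_1,p_1,\dots,r_t,p_t=p\qquad(t\ge0)$$
with $p_{i-1}r_i\in E$ and with each edge $r_ip_i$ a member of $\mathcal F$. By induction, $p_i\in S$ and $r_i\notin S$. We may take the $p_i$ distinct, and then the edges $r_ip_i$ are distinct.

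Let $r$ belong to the set $N(O)$ of neighbours of $O$, say $r$ is adjacent to $p_t$. Since $r\notin S$, the vertex $r$ is not itself a member of $\mathcal F$. Suppose that $r$ lies on a circuit $C\in\mathcal F$. Replace
$$s,\ r_1p_1,\ \dots,\ r_tp_t,\ C$$
by $p_0r_1,\dots,p_{t-1}r_t,p_tr$ and the edges of the perfect matching of $C-r$. This preserves cost and exactness, and contradicts the choice of $\mathcal F$.

So every member containing a vertex of $N(O)$ is an edge, and its other end belongs to $O$. As $s$ is a member too, exactness gives $w(O)\ge w(N(O))+1$. But $O$ is stable, so the existence of $y$ implies $w(O)\le w(N(O))$, a contradiction. ∎

**Proof of Theorem 2.** For any $b$-stable set $x$, the value $x(VK)$ is at most the $b$-cost of $K$. So the maximum does not exceed the minimum.

Let $x^*$ be a vertex of the polytope (19) maximizing $w^{\mathsf T}x$. Call an edge $uv$ *tight* if $x^*_u+x^*_v=b_{uv}$. Each component of the graph on $V$ formed by the tight edges contains an odd circuit or a vertex $v$ with $x^*_v\in\{0,b_v\}$. So $x^*$ is half-integer. Let $W$ be the set of vertices where $x^*$ is integer, and put $U:=V\setminus W$. No tight edge joins $U$ and $W$.

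Let $(y,s)$ be a basic optimum solution of the dual program, which minimizes $b^{\mathsf T}y$ subject to

$$
(20)\qquad y_v+y(\delta(v))-s_v=w(v)\quad(v\in V),\qquad y\in\mathbb R_+^{V\cup E},\quad s\in\mathbb R_+^V .
$$

We use the following standard fact:

(21) the noninteger variables correspond to the edges of vertex-disjoint odd circuits, and they have fractional part $\frac12$.

Indeed, an equation in (20) that contains a noninteger variable contains at least two, while each variable occurs in at most two equations. The columns of the noninteger variables are linearly independent, so there are no more such variables than equations containing them. Hence these variables correspond to edges forming disjoint circuits, which are odd by independence. Consecutive values on such a circuit have an integer sum, which gives (21).

*Covering $W$.* By complementary slackness, each edge $e$ with $y_e>0$ is tight. Take $y_v$ copies of each $v\in W$, $\lfloor y_e\rfloor$ copies of each edge $e$ spanned by $W$, and one copy of each circuit from (21) that lies in $W$. This family covers each $v\in W$ at least $w(v)$ times. Its $b$-cost is at most

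$$
(22)\qquad \sum_{v\in W}b_vy_v+\sum_{e\subseteq W}b_ey_e=\sum_{v\in W}x^*_v\bigl(y_v+y(\delta(v))\bigr)=\sum_{v\in W}w(v)x^*_v ,
$$

again by complementary slackness.

*Covering $U$.* Let $G'$ be the graph on $U$ formed by the tight edges. For $v\in U$ we have $0<x^*_v<b_v$, so $y_v=s_v=0$ and $y(\delta(v))=w(v)$. Apply Theorem 1(i) and Lemma 3 to $G'$ and $w|U$. We obtain a stable set $S$ of $G'$ and an exact $(w|U)$-cover of cost $w(S)$ by edges and odd circuits of $G'$.

Each edge $uv$ of $G'$ has $b_{uv}=\lfloor x^*_u\rfloor+\lfloor x^*_v\rfloor+1$. So each member $K$ of this cover has $b$-cost $\operatorname{cost}(K)+\sum_{v\in VK}\lfloor x^*_v\rfloor$. By exactness, the total $b$-cost is

$$
(23)\qquad w(S)+\sum_{v\in U}w(v)\lfloor x^*_v\rfloor .
$$

Put $x:=\lfloor x^*\rfloor+\chi^S$. By (22) and (23), the two families together form a $w$-cover of $b$-cost at most $w^{\mathsf T}x$. It remains to check that $x$ is $b$-stable. We have $0\le x_v\le\lceil x^*_v\rceil\le b_v$ for each $v$. Let $uv$ be an edge.

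- If at most one end is in $U$, then $x_u+x_v\le\lceil x^*_u+x^*_v\rceil\le b_{uv}$.
- If both ends are in $U$ and $uv$ is not tight, then $x_u+x_v\le x^*_u+x^*_v+1\le b_{uv}$.
- If $uv$ is an edge of $G'$, then $x_u+x_v\le\lfloor x^*_u\rfloor+\lfloor x^*_v\rfloor+1=b_{uv}$, as $S$ is stable in $G'$. ∎
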